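# Cost-Sensitive Learning with Noisy Labels at the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cost-sensitive binary classification when training labels are flipped with known class-dependent probabilities $\rho_{+1}$ and $\rho_{-1}$. For a Lipschitz surrogate loss and an arbitrary function class, Natarajan et al. (2018) bound the excess risk by a multiple of $\mathfrak R_n/A$, where $\mathfrak R_n$ is the Rademacher complexity on $n$ examples and $A=1-\rho_{+1}-\rho_{-1}$. We show that the noise can be moved inside the complexity. A learner that first estimates the clean label vector and then minimizes the ordinary loss has excess risk $O(\mathfrak R_{\lceil\kappa n\rceil})$, where $\kappa=A^2/(1-|\rho_{+1}-\rho_{-1}|)$. The bound holds for every bounded class and every distribution, with no logarithmic factor. It has high-probability and localized versions. For the weighted hinge loss we prove a matching lower bound for proper learners, for every class of $[-1,1]$-valued functions and all noise rates. We also show that unbiased and reweighted risk minimization can need more examples than our learner by an arbitrarily large power of $1/A$.

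**Keywords:** class-conditional label noise, cost-sensitive learning, Rademacher complexity, minimax rates

## 1. Introduction

A label that may have been flipped carries less information than a clean one. Anyone who trains a classifier on such labels would like to know how much less, and whether the learning algorithm uses all the information that remains.

The theory of random label noise goes back to Angluin and Laird (1988). For class-conditional noise (CCN), general guarantees were obtained by Natarajan et al. (2013, 2018), who modify the loss and minimize its average over the noisy sample. Theorem 9 of their 2018 paper bounds the excess surrogate risk by a term of order $L\mathfrak R_n/A$ plus a confidence term, where $L$ is the Lipschitz constant of the loss. It then converts this into a bound on the utility deficit. Their Theorem 18, for reweighted losses, also pays the factor $1/A$.

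In this paper we show that the right price is a reduction of the sample size from $n$ to

$$m=\lceil\kappa n\rceil,\qquad \kappa=\frac{(1-\rho_{+1}-\rho_{-1})^2}{1-|\rho_{+1}-\rho_{-1}|}. \tag{1}$$

The two prices agree when the noise is symmetric and $\mathfrak R_n$ decays like $n^{-1/2}$. In general they differ. If $\mathfrak R_n\asymp n^{-1/\nu}$ with $\nu\ge2$, the earlier bound reaches excess risk $\varepsilon$ with about $A^{-\nu}\varepsilon^{-\nu}$ examples. Ours needs about $\kappa^{-1}\varepsilon^{-\nu}$, and $\kappa^{-1}\le A^{-2}$ regardless of $\nu$.

Our contributions are the following.

1. We bound the excess risk by $O(L\mathfrak R_m)$ for every bounded class, Lipschitz loss, cost and distribution, and obtain the corresponding utility bound (Theorem 4 and Corollary 5). The same learner also satisfies the $O(L\mathfrak R_n/A)$ bound.
2. We show that localized complexities, which give fast rates, also transfer at sample size $m$ (Theorem 6).
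3. For the weighted hinge loss, we determine the minimax excess risk of proper learning for each class, up to constants depending only on the cost (Theorem 8). In this sense $n$ noisy examples are worth $m$ clean ones.
4. We show that a new learner is necessary: both estimators of Natarajan et al. (2018) can really lose the factor $1/A$ (Proposition 9).

These results concern sample size. Our label estimator solves a convex program of exponential size, and we do not claim that it is computationally efficient.

Section 2 discusses related work and Section 3 sets up the problem. Section 4 develops the learner and its guarantees. Section 5 contains the lower bounds.

## 2. Related Work

Van Rooyen and Williamson (2015) extend unbiased losses to general corruption processes. Their upper bounds multiply a clean bound by a norm of the inverse noise matrix. Their lower bounds, obtained by Le Cam's method, replace $n$ by a smaller sample size, which is $An$ for CCN. They point out the gap between the two. Theorem 8 closes this gap for binary labels and the hinge loss, class by class.

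Coudray et al. (2022) prove nearly minimax bounds for VC classes in positive-unlabeled learning, which corresponds to $\rho_{-1}=0$. Zhu et al. (2024) give minimax bounds for classes of finite combinatorial dimension under instance-dependent noise. Reeve and Kabán (2019) treat unknown noise rates under smoothness assumptions on the regression function. We assume known rates, but place no structural condition on the class or the distribution.

Training on soft labels appears in Elkan and Noto (2008). Kiryo et al. (2017) observe that unbiased risk estimates overfit by becoming negative, and truncate them. Our learner exploits a related constraint on each example: every clean label lies in a bounded interval, while its unbiased estimate can lie far outside it.

Our main tool, Lemma 2, belongs with the Bernoulli theorem of Bednorz and Latała (2014), its extension to selector processes by Bednorz and Martynek (2022), and the convex-order form of subgaussian comparison due to van Handel (2025). We prove the version we need in full. Its first step is the Cauchy-channel argument of Liu and Zadik (2026, Section 3), to which we add erasures and affine offsets. The remaining steps are a direct chaining argument in the same information-theoretic spirit. Our contribution is the use of such a comparison to estimate labels, and the learning guarantees that follow.

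## 3. Preliminaries

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be iid from a distribution $D$ on $\mathcal X\times\{\pm1\}$. We encode the clean labels as $y_i=1_{\{Y_i=1\}}$.

### 3.1 Class-conditional Noise

The learner observes $(X_i,\tilde Y_i)$. Given the clean sample, each label $Y_i$ is flipped independently with probability $\rho_{Y_i}$. The rates are known, and $A=1-\rho_{+1}-\rho_{-1}>0$. With $\underline\rho=\min(\rho_{+1},\rho_{-1})$, definition (1) reads

$$\kappa=\frac{A^2}{A+2\underline\rho},\qquad\text{so that}\qquad A^2\le\kappa\le A.$$

The error of the unbiased estimate of $y_i$ is

$$\omega_i=\frac{1_{\{\tilde Y_i=1\}}-\rho_{-1}}{A}-y_i .$$

Given $y$, these errors are independent and satisfy

$$\mathbb E[\omega_i\mid y]=0,\qquad|\omega_i|\le 1/A,\qquad\mathbb E[\omega_i^2\mid y]\le1/\kappa. \tag{2}$$

For the last bound, note that $\tilde Y_i=1$ has conditional probability at most $A+\rho_{-1}$, and $\tilde Y_i=-1$ at most $A+\rho_{+1}$. The indicator therefore has variance at most $A+\underline\rho$.

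### 3.2 Cost-sensitive Classification

A function $f:\mathcal X\to\mathbb R$ predicts $+1$ where $f>0$ and $-1$ elsewhere. Its utility under $D$ is

$$\mathcal U(f)=a_{11}TP+a_{10}FP+a_{01}FN+a_{00}TN,$$

with given coefficients satisfying $a_{11}>a_{01}$ and $a_{00}>a_{10}$. Put $\alpha=(a_{00}-a_{10})/(a_{11}+a_{00}-a_{10}-a_{01})$. For a loss $\ell(t,\pm1)$ that is $L$-Lipschitz in $t$, define

$$\ell_\alpha(t,1)=(1-\alpha)\ell(t,1),\qquad \ell_\alpha(t,-1)=\alpha\ell(t,-1),\qquad \Delta(t)=\ell_\alpha(t,1)-\ell_\alpha(t,-1).$$

All three functions are $L$-Lipschitz. Let $R(f)=\mathbb E\,\ell_\alpha(f(X),Y)$. Let $R^*$ and $\mathcal U^*$ be the optimal risk and utility over all measurable functions.

**Lemma 1 (Scott, 2012; Natarajan et al., 2018, Lemmas 3 and 5)** *Suppose $\ell_\alpha$ is $\alpha$-classification calibrated, as it is for the hinge and logistic losses. There is a nondecreasing function $\zeta$ with $\zeta(0)=0$, determined by $\ell$ and the utility coefficients, such that $\mathcal U^*-\mathcal U(f)\le\zeta(R(f)-R^*)$ for all $f$.*

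We use the same $\zeta$ as Theorem 9 of Natarajan et al. (2018).

**Notation.** Throughout, $\mathcal F$ is a class of functions $\mathcal X\to[-B,B]$, and $\mathcal E(f)=R(f)-\inf_{g\in\mathcal F}R(g)$. We write $\ell_f(X,Y)=\ell_\alpha(f(X),Y)$. Expectation under $D$ is $P$, and the average over the clean sample is $P_n$. With independent uniform signs $\epsilon_i$, let

$$\mathfrak R_k=\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\epsilon_if(X_i),\qquad 
\overline{\mathfrak R}_k=\sup_{x_1,\dots,x_k}\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\epsilon_if(x_i).$$

Both sequences are nonincreasing, by averaging over subsamples. Both become nondecreasing when multiplied by $k$, by Jensen's inequality.

We use symmetrization and contraction in their standard forms that allow a fixed additive term $c(f)$ (see Meir and Zhang, 2003). For functions $g_f$ and $L$-Lipschitz maps $\varphi_i$, these are

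$$\mathbb E\sup_f\big[c(f)\pm(P-P_n)g_f\big]\le\mathbb E\sup_f\Big[c(f)+\frac2n\sum_i\epsilon_ig_f(X_i,Y_i)\Big],$$

$$\mathbb E\sup_f\Big[c(f)+\sum_i\epsilon_i\varphi_i(f(x_i))\Big]\le\mathbb E\sup_f\Big[c(f)+L\sum_i\epsilon_if(x_i)\Big].$$

A *$p$-random set* $S$ contains each $i\le n$ independently with probability $p$. The vector $\epsilon_S$ has coordinates $\epsilon_i1_{\{i\in S\}}$. Mutual information is $I(\cdot\,;\cdot)$, logarithms are natural, and $C$ denotes absolute constants. As usual, we assume that suprema are measurable and that minimizers exist and are chosen measurably.

## 4. Approach of Denoised Labels

Minimizing the unbiased loss amounts to training on the labels $y+\omega$. Under symmetric noise every coordinate of $\omega$ has size of order $1/A$ when $A$ is small, and a rich class can fit these large errors. We instead look for an estimate in $[0,1]^n$ whose error still concentrates as well as $\omega$ in each fixed direction. The next lemma shows that any vector with these two properties is dominated by random signs on a random subsample.

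**Lemma 2** *Let $S$ be $p$-random, where $0<p\le1$. Let $V$ be a random vector in $\mathbb R^n$ with finitely many values, such that $\|V\|_\infty\le p$ and*

$$\mathbb E\,e^{\langle u,V\rangle}\le e^{p\|u\|_2^2}\quad\text{whenever }\|u\|_\infty\le1 .$$

*Then $\mathbb E\,\Phi(V/220)\le\mathbb E\,\Phi(\epsilon_S)$ for every convex $\Phi:\mathbb R^n\to\mathbb R$.*

**Proof** Both vectors take finitely many values. Using supporting hyperplanes at these values, we may assume $\Phi(v)=\max_{t\in T}(c_t+\langle t,v\rangle)$ with $T\subset\mathbb R^n$ finite. Let $\tau\in T$ be a maximizer at $v=V/220$, and put $\Gamma=\mathbb E\,\Phi(\epsilon_S)-\mathbb E\,c_\tau$. It suffices to prove

$$\mathbb E\langle\tau,V\rangle\le220\,\Gamma. \tag{3}$$

*Step 1: estimating $\tau$ at one scale.* Draw $S$ and iid standard Cauchy variables $\xi_1,\dots,\xi_n$, independently of each other and of $V$. The experiment at scale $s>0$ reveals $S$ and the values $Z_i=\tau_i+s\xi_i$ for $i\in S$. Let $\mathcal K$ be the convex hull of $\{(t,c_t):t\in T\}$, and set

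$$H_S(z)=\min_{(u,c)\in\mathcal K}\Big\{\sum_{i\in S}|z_i-u_i|-c\Big\},\qquad 
G(s)=s\sum_{i\in S}|\xi_i|-c_\tau-H_S(\tau+s\xi).$$

The function $H_S$ is convex. In each coordinate $i\in S$ it is 1-Lipschitz and coercive.

The function $G$ is Lipschitz, and taking $(u,c)=(\tau,c_\tau)$ shows that $G(0)\ge0$. Put $\epsilon_i=\operatorname{sign}\xi_i$. For all large $s$ we have $|Z_i-u_i|=s|\xi_i|+\epsilon_i(\tau_i-u_i)$ throughout $\mathcal K$. Thus $G(s)$ eventually equals $\Phi(\epsilon_S)-c_\tau-\langle\tau,\epsilon_S\rangle$, whose mean is $\Gamma$.

For each $s>0$, the convex function $H_S$ is almost surely differentiable at $Z$, and then

$$G'(s)=\sum_{i\in S}\big(|\xi_i|-\xi_i\,\partial_iH_S(Z)\big).$$

Every summand is nonnegative.

For each $i\le n$, let $\hat\tau_i$ be the smallest minimizer of $H_{S\cup\{i\}}$ in its $i$th coordinate, with the coordinates in $S\setminus\{i\}$ fixed at their observed values. The pair $(\tau_i,\hat\tau_i)$ is independent of $(\xi_i,1_{\{i\in S\}})$. If $i\in S$ and $Z_i$ lies strictly between $\tau_i$ and $\hat\tau_i$, convexity gives $\xi_i\partial_iH_S(Z)\le0$, so the $i$th summand is at least $|\xi_i|$. Since $\int_0^d\frac{x\,dx}{\pi(1+x^2)}=\frac1{2\pi}\log(1+d^2)$, we get

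$$\mathbb E\,G'(s)\ge\frac{M(s)}{2\pi},\qquad M(s):=p\sum_{i=1}^n\mathbb E\log\Big(1+\frac{(\tau_i-\hat\tau_i)^2}{s^2}\Big).$$

Tonelli's theorem now gives $\int_0^\infty M(s)\,ds\le2\pi\Gamma$. In particular, $\Gamma\ge0$.

*Step 2: information across scales.* We have

$$\int_0^1\sum_{j\in\mathbb Z}2^{\theta+j}M(2^{\theta+j})\,d\theta=\frac1{\log2}\int_0^\infty M(s)\,ds .$$

Fix $\theta$ for which the sum is at most $2\pi\Gamma/\log2$. Choose $s_0\in2^{\theta+\mathbb Z}$ with $s_0\ge\max_{t\in T}\|t\|_\infty$, and let $s_j=2^{-j}s_0$.

For each $j\ge1$, run the experiment at scale $s_j$ with fresh $S$ and $\xi$. Call its outcome $O_j$ and the resulting estimate $\hat\tau^j$. Put $\hat\tau^0=0$, and for $j\ge0$ define

$$d_{ij}=\frac{\tau_i-\hat\tau^j_i}{s_j},\qquad M_j=p\sum_i\mathbb E\log(1+d_{ij}^2).$$

Then

$$Q:=\sum_{j\ge0}s_jM_j\le\frac{2\pi\Gamma}{\log2}+\frac{\mathbb E\|\tau\|_2^2}{s_0}. \tag{4}$$

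Two Cauchy laws of scale $s$ whose centers differ by $x$ have Kullback–Leibler divergence $\log(1+x^2/(4s^2))$ (Chyzak and Nielsen, 2019). The information $I(\tau;O_j\mid O_1,\dots,O_{j-1})$ is at most the expected divergence from the law of $O_j$ given $\tau$ to any law determined by the earlier outcomes. Use the law of the same experiment centered at $\hat\tau^{j-1}$. Since $2s_j=s_{j-1}$, this expected divergence is $M_{j-1}$. The chain rule yields

$$I(\tau;O_1,\dots,O_j)\le M_0+\dots+M_{j-1}. \tag{5}$$

*Step 3: chaining.* Let $u^0=0$. Let $u_i^j$ be the point of $[u_i^{j-1}-3s_j,\,u_i^{j-1}+3s_j]$ nearest to $\hat\tau_i^j$. The vectors $u^j$ converge uniformly to a limit $u^\infty$.

The increment $w^j=(u^j-u^{j-1})/(3s_j)$ is a function of $O_1,\dots,O_j$, and $\|w^j\|_\infty\le1$. By hypothesis, $\exp(\langle w^j,V\rangle-p\|w^j\|_2^2)$ has mean at most one under the product of the laws of $w^j$ and $V$. The Donsker–Varadhan inequality, data processing and (5) give

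$$\mathbb E\langle w^j,V\rangle-p\,\mathbb E\|w^j\|_2^2\le I(w^j;V)\le M_0+\dots+M_{j-1}.$$

Multiply by $3s_j$ and sum over $j\ge1$. Using $\sum_{j'>j}s_{j'}=s_j$ and $\|V\|_\infty\le p$, we obtain

$$\mathbb E\langle\tau,V\rangle\le3Q+p\sum_i\mathbb E\Big[|\tau_i-u_i^\infty|+\sum_{j\ge1}3s_j(w_i^j)^2\Big]. \tag{6}$$

Fix $i$, and let $j^*\ge1$ be the first index with $|d_{ij}|>1$. If there is none, put $j^*=\infty$ and $s_\infty=0$. For $1\le j<j^*$ we have

$$|\hat\tau_i^j-\hat\tau_i^{j-1}|\le s_j\big(|d_{ij}|+2|d_{i,j-1}|\big)\le3s_j .$$

By induction $u_i^j=\hat\tau_i^j$ for these $j$, and Cauchy–Schwarz gives $3s_j(w_i^j)^2\le s_jd_{ij}^2+s_{j-1}d_{i,j-1}^2$. The terms with $j\ge j^*$ sum to at most $6s_{j^*}$. Also $|\tau_i-u_i^\infty|\le 2s_{j^*}+6s_{j^*}$. The bracket in (6) is therefore at most

$$2\sum_{j<j^*}s_jd_{ij}^2+14s_{j^*}\le14\sum_{j\ge0}s_j\min(1,d_{ij}^2)\le21\sum_{j\ge0}s_j\log(1+d_{ij}^2).$$

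Hence $\mathbb E\langle\tau,V\rangle\le24Q$. Let $s_0\to\infty$ in (4). Since $48\pi/\log2<220$, this proves (3). ■

We now define the label estimator. Given a convex $\Phi:\mathbb R^n\to\mathbb R$, a *$\Phi$-denoiser* is a solution of

$$\min_{q:\{\pm1\}^n\to[0,1]^n}\ \max_{y\in\{0,1\}^n}\ \mathbb E\big[\Phi(q(\tilde Y)-y)\mid y\big]. \tag{7}$$

This is a finite-dimensional convex program that involves only $\Phi$ and the noise rates. We write $\hat q=q(\tilde Y)$ for the output of the denoiser. For $1\le k\le n$, let

$$\Lambda_k=\max\Big\{1,\ \sqrt{\frac k{\kappa n}},\ \frac k{An}\Big\}.$$

**Lemma 3** *For every $y\in\{0,1\}^n$ and every $1\le k\le n$, a $\Phi$-denoiser satisfies*

$$\mathbb E\big[\Phi(\hat q-y)\mid y\big]\le\mathbb E\,\Phi\Big(440\,\Lambda_k\,\frac nk\,\epsilon_S\Big),$$

*where $S$ is $(k/n)$-random.*

**Proof** The maps $q$ form a compact convex set, on which each conditional expectation in (7) is continuous and convex. By the minimax theorem, it suffices to find, for each prior on $y$, a map whose average risk satisfies the bound.

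Take $q(\tilde Y)=\mathbb E[y\mid\tilde Y]$. Since $y+\omega$ is a function of $\tilde Y$,

$$W:=q(\tilde Y)-y=\omega-\mathbb E[\omega\mid\tilde Y].$$

Let $p=k/n$, $\lambda=\Lambda_k/p=\max\{1/p,\,1/\sqrt{\kappa p},\,1/A\}$ and $V=W/(2\lambda)$. The first expression for $W$ shows that $\|W\|_\infty\le1$, so $\|V\|_\infty\le p$. For $\|u\|_\infty\le1$, the second expression and Jensen's inequality give

$$\mathbb E\,e^{\langle u,V\rangle}\le\tfrac12\mathbb E\,e^{\langle u,\omega\rangle/\lambda}+\tfrac12\mathbb E\,e^{-\langle u,\omega\rangle/\lambda}\le\exp\Big(\frac{\|u\|_2^2}{\kappa\lambda^2}\Big)\le e^{p\|u\|_2^2}.$$

In the middle step we conditioned on $y$ and used (2) with $e^x\le1+x+x^2$ for $|x|\le1$. Now apply Lemma 2 to $v\mapsto\Phi(440\lambda v)$. ■

The learner measures label errors in the seminorm

$$\|v\|_{\mathcal F}=\sup_{f,g\in\mathcal F}\frac1n\sum_{i=1}^nv_i\big(\Delta(f(X_i))-\Delta(g(X_i))\big),$$

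which depends on the data only through the instances. Given $r\ge1$, it computes $\hat q$ with the denoiser for $\Phi=\|\cdot\|_{\mathcal F}^r$ and returns

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\Big[\hat q_i\,\ell_\alpha(f(X_i),1)+(1-\hat q_i)\,\ell_\alpha(f(X_i),-1)\Big]. \tag{8}$$

The weights are nonnegative, so this objective is convex whenever $\ell$ is. We can now state our main result.

**Theorem 4** *Let $D$ be any distribution.*

*(i) With $r=1$,*

$$\mathbb E\,\mathcal E(\hat f)\le1764\,L\min_{1\le k\le n}\Lambda_k\mathfrak R_k .$$

*(ii) For $\delta\in(0,1)$ and $r=\log(e/\delta)$, with probability at least $1-\delta$,*

$$\mathcal E(\hat f)\le\varepsilon_n:=CL\min_{1\le k\le n}\Lambda_k\Big(\mathfrak R_k+B\sqrt{\frac{\log(e/\delta)}k}\Big).$$

*If $\ell_\alpha$ is $\alpha$-classification calibrated, then on the same event*

$$\mathcal U^*-\mathcal U(\hat f)\le\zeta\Big(\inf_{f\in\mathcal F}R(f)-R^*+\varepsilon_n\Big).$$

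**Proof** The objective in (8) equals $P_n\ell_f+\frac1n\sum_i(\hat q_i-y_i)\Delta(f(X_i))$. Hence, for each $g\in\mathcal F$,

$$R(\hat f)-R(g)\le(P-P_n)(\ell_{\hat f}-\ell_g)+\frac1n\sum_i(\hat q_i-y_i)\big(\Delta(g(X_i))-\Delta(\hat f(X_i))\big). \tag{9}$$

It follows that

$$\mathcal E(\hat f)\le U+\|\hat q-y\|_{\mathcal F},\qquad U:=\sup_{f,g\in\mathcal F}(P-P_n)(\ell_f-\ell_g).$$

Fix $k$. Symmetrization and contraction give $\mathbb E\,U\le4L\mathfrak R_n\le4L\mathfrak R_k$. Lemma 3, applied conditionally on the clean sample, gives

$$\big(\mathbb E\|\hat q-y\|_{\mathcal F}^r\big)^{1/r}\le\frac{440\Lambda_k}k\,(\mathbb E\,\Xi^r)^{1/r},\qquad\Xi:=n\|\epsilon_S\|_{\mathcal F}, \tag{10}$$

where $S$ is $(k/n)$-random and independent of the sample. We have $\Xi=0$ if $S$ is empty. If $|S|=j\ge1$, contraction and the monotonicity properties of $\mathfrak R_j$ give

$$\mathbb E[\Xi\mid S]\le2Lj\mathfrak R_j\le2L(j+k)\mathfrak R_k .$$

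Since $\mathbb E|S|=k$, we get $\mathbb E\,\Xi\le4Lk\mathfrak R_k$. This proves (i).

For (ii), fix a minimizing $k$. If $r>k$, the claim follows from $\mathcal E(\hat f)\le2LB$, so assume $r\le k$. Changing one example changes $U$ by at most $4LB/n$. Integrating the bounded differences inequality gives

$$(\mathbb E\,U^r)^{1/r}\le4L\mathfrak R_k+CLB\sqrt{r/n}.$$

Given $S$ of size $j$, the variable $\Xi$ is a function of $j$ independent pairs $(\epsilon_i,X_i)$, with differences at most $4LB$. In the same way,

$$(\mathbb E[\Xi^r\mid S])^{1/r}\le2L(j+k)\mathfrak R_k+CLB\sqrt{jr}\le CL(j+k)\big(\mathfrak R_k+B\sqrt{r/k}\big).$$

Finally, $\mathbb E\,e^{|S|}\le e^{2k}$, so $\Pr(|S|>2k+x)\le e^{-x}$ and $(\mathbb E|S|^r)^{1/r}\le2k+r\le3k$. Together with (10), these bounds give

$$\big(\mathbb E\,\mathcal E(\hat f)^r\big)^{1/r}\le CL\Lambda_k\big(\mathfrak R_k+B\sqrt{r/k}\big).$$

By Markov's inequality, $\mathcal E(\hat f)$ exceeds $e$ times the right side with probability at most $e^{-r}\le\delta$. The utility bound follows from Lemma 1. ■

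The learner does not depend on $k$. Since $\Lambda_n=1/A$, the choice $k=n$ recovers Theorem 9 of Natarajan et al. (2018) up to constants. (The confidence term displayed there corresponds to a corrected loss of unit range. In general it scales with that range, which can be of order $LB/A$.) The choice $k=m$ removes the noise factor altogether.

**Corollary 5** *Let $m=\lceil\kappa n\rceil$. The learners in Theorem 4(i) and (ii) satisfy, respectively,*

$$\mathbb E\,\mathcal E(\hat f)\le CL\,\mathfrak R_m,\qquad\text{and}\qquad\mathcal E(\hat f)\le CL\Big(\mathfrak R_m+B\sqrt{\frac{\log(e/\delta)}m}\Big)\ \text{ with probability at least }1-\delta .$$

**Proof** If $\kappa n\ge1$, then $m\le n$ and $m\le2\kappa n\le2An$, so $\Lambda_m\le2$. Otherwise $m=1$, and every $f\in\mathcal F$ has $\mathcal E(f)\le L\,\mathbb E[\sup_gg(X)-\inf_gg(X)]=2L\mathfrak R_1$. ■

### 4.1 Fast rates

Lemma 3 allows any convex $\Phi$, so it also applies to offset complexities of the kind studied by Liang et al. (2015). Suppose $f^\star$ minimizes $R$ over $\mathcal F$ and, for some known $\beta\ge LB$,

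$$L^2P(f-f^\star)^2\le\beta\,\mathcal E(f)\qquad\text{for all }f\in\mathcal F. \tag{11}$$

This Bernstein condition concerns only the clean distribution. It holds, for example, when $\mathcal F$ is convex and $\ell$ is strongly convex on $[-B,B]$.

Let $\mathcal H$ consist of the functions $\theta L(f-g)$ and $\theta(\Delta\circ f-\Delta\circ g)$, for $f,g\in\mathcal F$ and $\theta\in[0,1]$. Define

$$\mathfrak O_k=\mathbb E\sup_{h\in\mathcal H}\Big[\frac1k\sum_{i=1}^k\epsilon_ih(X_i)-\frac{Ph^2}\beta\Big].$$

**Theorem 6** *Assume (11) and $\kappa n\ge1$. Let $\hat f$ be given by (8), using the denoiser for*

$$\Phi(v)=\sup_{h\in\mathcal H}\Big[\frac1n\sum_iv_ih(X_i)-\frac{P_nh^2}{4\beta}\Big].$$

*Then $\mathbb E\,\mathcal E(\hat f)\le C\,\mathfrak O_m$.*

**Proof** Averaging over subsamples shows that $\mathfrak O_k$ is nonincreasing. For $a\ge b>0$, the substitution $h'=bh/a\in\mathcal H$ gives

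$$\mathbb E\sup_{h\in\mathcal H}\Big[\frac ak\sum_{i\le k}\epsilon_ih(X_i)-\frac{b\,Ph^2}\beta\Big]\le\frac{a^2}b\,\mathfrak O_k. \tag{12}$$

Put $h_f=L(f-f^\star)$, so that $|\Delta\circ f-\Delta\circ f^\star|\le|h_f|$. With $g=f^\star$, the last term of (9) is at most $\Phi(\hat q-y)+P_nh_{\hat f}^2/(4\beta)$. Subtracting $\mathcal E(\hat f)/2\ge Ph_{\hat f}^2/(2\beta)$, we obtain

$$\frac{\mathcal E(\hat f)}2\le\Phi(\hat q-y)+\sup_f\Big[(P-P_n)\Big(\ell_f-\ell_{f^\star}-\frac{h_f^2}{4\beta}\Big)-\frac{Ph_f^2}{4\beta}\Big].$$

Functions in $\mathcal H$ are bounded by $2\beta$, and $x^2/(4\beta)$ is 1-Lipschitz on $[-2\beta,2\beta]$. The function in round brackets is thus 2-Lipschitz in $h_f$. Symmetrization, contraction and (12) bound the expected supremum by $64\,\mathfrak O_n$.

Now apply Lemma 3 with $k=m$, and put $c=440\Lambda_m\le880$. This gives

$$\mathbb E\,\Phi(\hat q-y)\le\mathbb E\sup_h\Big[\frac cm\sum_{i\in S}\epsilon_ih(X_i)-\frac{Ph^2}{8\beta}\Big]+\mathbb E\sup_h\Big[\frac{(P-P_n)h^2}{4\beta}-\frac{Ph^2}{8\beta}\Big].$$

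By the preceding argument, the second term is at most $32\,\mathfrak O_n$. For the first, condition on $S$ and let $j=\max(|S|,m)$. By Jensen's inequality, padding the sum to $j$ independent terms can only increase the expectation. Then (12) bounds it by $8c^2(j/m)^2\mathfrak O_j$. Since $\mathfrak O_j\le\mathfrak O_m$, $\mathfrak O_n\le\mathfrak O_m$ and $\mathbb E(j/m)^2\le3$, the theorem follows. ■

For example, $\Delta$ is affine for the logistic and squared losses when $\alpha=1/2$. If $\mathcal F$ lies in a linear space of dimension $d$, then so does $\mathcal H$, and completing the square gives $\mathfrak O_k\le\beta d/(4k)$. The excess risk is then $O(\beta d/(\kappa n))$.

## 5. Optimality of the Effective Sample Size

In this section $B=1$ and $\ell$ is the hinge loss, so $\ell(t,Y)=1-Yt$ on the range of $\mathcal F$. Write $b_k=k\overline{\mathfrak R}_k$. The following lemma uses the familiar device of repeating points, as in the proof that equal-norm type 2 implies type 2.

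**Lemma 7** *For all $x_1,\dots,x_N$ and $u\in\mathbb R^N$,*

$$\mathbb E\sup_f\sum_{j=1}^N\epsilon_ju_jf(x_j)\le2\sqrt{2/N}\,\|u\|_2\,b_N .$$

*Moreover, $b_{KN}\ge\sqrt{K/2}\,b_N$ for every integer $K\ge1$.*

**Proof** Repeat $x_j$ exactly $k_j=\lceil u_j^2\rceil$ times. The sum of the signs attached to these copies has the law of $\epsilon_jW_j$, with $W_j\ge0$ independent of $\epsilon_j$. Khintchine's inequality with its sharp constant (Szarek, 1976) gives $\mathbb E\,W_j\ge\sqrt{k_j/2}\ge|u_j|/\sqrt2$.

As a function of its coefficients, the expected supremum is convex and even in each coordinate. It is therefore nondecreasing in their absolute values. By Jensen's inequality,

$$\mathbb E\sup_f\sum_j\epsilon_ju_jf(x_j)\le\sqrt2\,b_{k_1+\dots+k_N}.$$

For the first claim, rescale so that $\|u\|_2^2=N$. Then $\sum_jk_j\le2N$, and $b_{2N}\le2b_N$. For the second, take $u_j=\sqrt K$ for all $j$. ■

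Let $\mathfrak M_n(\rho_{+1},\rho_{-1})=\inf_{\hat f}\sup_D\mathbb E\,\mathcal E(\hat f)$. The infimum is over possibly randomized learners that know the noise rates and return a member of $\mathcal F$. Our learner and both learners of Natarajan et al. (2018) are of this kind.

**Theorem 8** *Let $\underline\alpha=\min(\alpha,1-\alpha)$. For every class $\mathcal F$ of $[-1,1]$-valued functions, all noise rates and every $n$,*

$$\frac{\underline\alpha}{46}\,\overline{\mathfrak R}_m\le\mathfrak M_n(\rho_{+1},\rho_{-1})\le C\,\overline{\mathfrak R}_m,\qquad m=\lceil\kappa n\rceil.$$

*In particular, $\mathfrak M_n(\rho_{+1},\rho_{-1})$ and the noise-free risk $\mathfrak M_m(0,0)$ agree up to factors depending only on $\alpha$.*

**Proof** The upper bound follows from Corollary 5. For the lower bound, let $N=256m$ and fix any $x_1,\dots,x_N$. Draw $\sigma$ uniformly from $\{\pm1\}^N$. To generate an example, choose $J$ uniformly from $\{1,\dots,N\}$, set $X=x_J$, and let $Y=1$ with probability $\alpha+\underline\alpha\sigma_J$. Direct calculation gives

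$$R(f)=c_\sigma-\frac{\underline\alpha}N\sum_j\sigma_jf(x_j), \tag{13}$$

where $c_\sigma$ does not depend on $f$. We also reveal the indices, so the learner observes $O=(J_i,\tilde Y_i)_{i\le n}$.

Given $\sigma$ and $J$, the noisy label is positive with probability $\alpha^*+A\underline\alpha\sigma_J$, where $\alpha^*=\rho_{-1}+A\alpha$. Both $\alpha^*$ and $1-\alpha^*$ are at least $\underline\rho+A\underline\alpha\ge\underline\alpha(A+2\underline\rho)$, and one of them is at least $1/2$. The Kullback–Leibler divergence from this label's law to Bernoulli$(\alpha^*)$ is at most the $\chi^2$-divergence, which is

$$\frac{A^2\underline\alpha^2}{\alpha^*(1-\alpha^*)}\le2\underline\alpha\kappa\le\kappa .$$

Thus $I(\sigma;O)\le\kappa n\le m$. Let $u_j=\mathbb E[\sigma_j\mid O]$. By Pinsker's inequality and the independence of the $\sigma_j$,

$$\mathbb E\|u\|_2^2\le2\sum_jI(\sigma_j;O)\le2I(\sigma;O)\le2m .$$

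Given $J_1,\dots,J_n$, each $u_j$ depends only on the labels observed at index $j$. The $u_j$ are therefore conditionally independent and centered. For any learner with values in $\mathcal F$, symmetrization and Lemma 7 give

$$\mathbb E\sum_j\sigma_j\hat f(x_j)\le\mathbb E\sup_f\sum_ju_jf(x_j)\le2\,\mathbb E\sup_f\sum_j\epsilon_ju_jf(x_j)\le4\sqrt{\frac2N}\sqrt{2m}\;b_N=\frac{b_N}2 .$$

On the other hand, the points can be chosen so that $\mathbb E\sup_f\sum_j\sigma_jf(x_j)$ is arbitrarily close to $b_N$. By (13) and Lemma 7,

$$\mathfrak M_n\ge\frac{\underline\alpha\,b_N}{2N}\ge\frac{\underline\alpha\sqrt{128}\,b_m}{512\,m}\ge\frac{\underline\alpha}{46}\,\overline{\mathfrak R}_m .$$

The last assertion follows because $\kappa=1$ in the absence of noise. ■

### 5.1 Suboptimality of unbiased and reweighted losses

One might hope that a sharper analysis of the earlier estimators would give Corollary 5. This fails already for linear classifiers.

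Take the accuracy measure, so $\alpha=1/2$, and symmetric noise, so $\kappa=A^2$. Fix $2<\nu<\infty$ with conjugate exponent $\nu'$. Let $\mathcal X$ be the unit ball of $\|\cdot\|_{\nu'}$ in $\mathbb R^d$, and let

$$\mathcal F=\{x\mapsto w_0+\langle w,x\rangle:\ |w_0|+\|w\|_\nu\le1\}.$$

**Proposition 9** *For every $d$ and $D$, the learner of Theorem 4(i) satisfies $\mathbb E\,\mathcal E(\hat f)\le C(A^2n)^{-1/\nu}$.*

*Suppose now that $n^{1-2/\nu}\ge16$ and $d\ge4n^2$, and put $\gamma=\min\{1,n^{-1/\nu}/(4A)\}$. There is a distribution with $\inf_{\mathcal F}R=R^*$ on which, with probability at least $3/4$, both estimators of Natarajan et al. (2018, equations (3) and (8)) have excess risk at least $3\gamma/8$ and accuracy deficit at least $3\gamma/4$.*

**Proof** Since $\nu'\le2$, any $x_1,\dots,x_k\in\mathcal X$ satisfy

$$\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|_{\nu'}^{\nu'}\le\sum_j\Big(\sum_ix_{ij}^2\Big)^{\nu'/2}\le\sum_i\|x_i\|_{\nu'}^{\nu'}\le k .$$

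Hence $\overline{\mathfrak R}_k\le k^{-1/2}+k^{-1/\nu}\le2k^{-1/\nu}$, and Corollary 5 gives the first claim.

For the second, let $X$ be uniform on the $d$ standard basis vectors, and let $Y$ be independent of $X$ with mean $\gamma$. The function $f\equiv1$ lies in $\mathcal F$ and is optimal among all functions, for both the hinge risk and accuracy.

The unbiased loss is $(1-\tilde Yt/A)/2$, and the reweighted loss is $(1-\tilde Yt)/2$. Both estimators therefore maximize

$$w_0\sum_i\tilde Y_i+\Big\langle w,\sum_i\tilde Y_iX_i\Big\rangle .$$

With probability at least $7/8$ the $X_i$ are distinct, and then $\|\sum_i\tilde Y_iX_i\|_{\nu'}=n^{1/\nu'}$. Also

$$\mathbb E\Big(\sum_i\tilde Y_i\Big)^2\le n+(A\gamma n)^2\le n^{2/\nu'}/8,$$

so $|\sum_i\tilde Y_i|<n^{1/\nu'}$ with probability at least $7/8$.

When both events occur, every maximizer has $w_0=0$ and has $w$ supported on the observed coordinates. It then vanishes, and so predicts $-1$, on a set of probability $1-n/d\ge3/4$. The excess risk of $f$ is $\gamma(1-Pf)/2$ and its accuracy deficit is $\gamma\Pr(f(X)\le0)$. Both bounds follow. ■

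For small $A$ and high dimension, the two earlier estimators thus need order $A^{-\nu}$ examples to reach a fixed small excess risk on this class. Order $A^{-2}$ examples suffice for ours, and $\nu$ can be arbitrarily large.

## 6. Conclusions and Future Work

We have shown that Rademacher and offset Rademacher bounds survive class-conditional noise once the sample size $n$ is replaced by $\lceil\kappa n\rceil$. For proper learning with the weighted hinge loss, the resulting global bound is minimax optimal for every class and every pair of noise rates. Unbiased and reweighted risk minimization do not attain it in general.

Several questions remain open. The program (7) has $n2^n$ variables, and it would be useful to identify classes for which Lemma 3 can be realized in polynomial time. The two sides of Theorem 8 differ by a factor of order $1/\underline\alpha$, so we have not determined the sharp dependence on extreme costs. That theorem also leaves open what can be gained by predicting outside $\mathcal F$. Finally, it would be interesting to find the analogue of $\kappa$ for more than two classes.
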